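# Parabolic optimal control problems with many switches: The gap of the convex hull relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking problems for the heat equation in $d$ space dimensions, controlled by $n$ binary switches that are each subject to their own combinatorial constraints. Buchheim, Grütering and Meyer obtain dual bounds for such problems by optimizing over the closed convex hull of the feasible controls. We ask how far these bounds can be from the optimal value. For normalized form functions, no Tikhonov term, and a fixed bound $\sigma\ge2$ on the number of switchings, the worst case has the exact order $1$ for $d=1$, $\log^2 n$ for $d=2$, and $n^{1-2/d}$ for $d\ge3$. The previously available estimate is $O(n)$. We also determine the exact dependence on $\sigma$ for general constraints, and show that it disappears for $d\le2$ if the switching bound is the only constraint. For $d\ge2$, improving on the convex hull by more than a constant factor is NP-hard. For arrays of small actuators, the convex hull is the only switch-wise closed convex relaxation that is asymptotically exact.

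**Keywords.** PDE-constrained optimization, switching constraints, convex relaxations, integrality gap, iterated rounding

## 1 Introduction

We study the quality of dual bounds for optimal control problems of the form

$$
\left\{\quad
\begin{aligned}
\min\quad & \tfrac12\|y-y_{\rm d}\|_{L^2(Q)}^2+\tfrac\alpha2\|u-\tfrac12\|^2_{L^2(0,T;\mathbb R^n)}\\
\text{s.t.}\quad & \partial_ty-\Delta y=\textstyle\sum_{j=1}^n u_j(t)\psi_j(x)\quad\text{in }Q:=\Omega\times(0,T),\\
& y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0,\\
& u\in D=D_1\times\dots\times D_n .
\end{aligned}\right.
\tag{P}
$$

The data are a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, form functions $\psi_j\in H^{-1}(\Omega)$, states $y_0\in L^2(\Omega)$ and $y_{\rm d}\in L^2(Q)$, and a weight $\alpha\ge0$. For some integer $\sigma\ge1$, each $D_j$ is a nonempty, $L^2$-closed subset of

$$D(\sigma):=\{v\in BV(0,T): v\in\{0,1\}\text{ a.e.},\ |v|_{BV(0,T)}\le\sigma\}.$$

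This covers, e.g., minimum dwell times. The basic example is $D_{\max}:=D(\sigma)^n$.

Buchheim, Grütering and Meyer [7] introduced the relaxation (PC), in which $D$ is replaced by $\overline{\operatorname{conv}}\,D$. They solve it by outer approximation in [8] and use it for branch-and-bound in [9]; extended formulations are given in [6]. These papers leave open how large the difference between the optimal values of (P) and (PC) can be. We denote the supremum of this difference over all $y_{\rm d}$ by $\Gamma_\alpha(D,\psi)$ and ask: *how does this gap grow with the number of switches?*

Rounding results in mixed-integer optimal control do not answer this question. They obtain accuracy from frequent switching [15, 19], or treat stationary problems [18]. For sums of many nonconvex sets, the standard tool is the Shapley–Folkman lemma; see [14] for a survey and [11, 12, 16] for recent estimates in terms of the number of coupling constraints. The result closest to our setting is due to Bonnans, Liu, Oudjane, Pfeiffer and Wan [5]. For $\|\psi_j\|_{H^{-1}}\le1$, it bounds $\Gamma_0$ by a multiple of the smaller of $n$ and the dimension of the state space, hence by $O(n)$.

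The true order is smaller. With $s:=\min\{\sigma,n^{2/(d+2)}\}$ and logarithms to base two, set

$$
\gamma(n,\sigma):=\begin{cases}s^{1/2},&d=1,\\ s\log^2(2n/s^2),&d=2,\\ s^{2/d}\,n^{1-2/d},&d\ge3,\end{cases}
\qquad \gamma(n):=\gamma(n,1).
$$

For $\|\psi_j\|_{H^{-1}}\le1$ and $\sigma\ge2$, we prove the following.

- The largest possible gap $\Gamma_0$ is $\gamma(n,\sigma)$, up to factors depending only on $\Omega$ and $T$ (Theorems 3.3 and 5.3).
- For $D_{\max}$ and $d\le2$, it is of order $\gamma(n)$, uniformly in $\sigma$. For $d\ge3$, this holds up to a factor $\min\{\sigma^{2/d},\log 2n\}$ (Theorems 4.3 and 5.5).
- For $d\ge2$ and fixed $\sigma$, no polynomial-time dual bound has a smaller worst-case order, unless P = NP (Theorem 6.1).

The rounding step uses known ideas from discrepancy theory. Moving orthogonally to a subspace that shrinks with the number of fractional variables goes back to Beck and Fiala [4]; for Euclidean norms, see Banaszczyk [2] and Larsen [17], and for side constraints, Bansal [3]. Following a line on which a potential is concave is the principle of pipage rounding [1]. Our hardness proof is inspired by that of Charikar, Newman and Nikolov [10] for discrepancy.

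The paper is organized as follows. Section 2 constructs low-dimensional spaces that approximate the response to a single switch. Section 3 presents the rounding algorithm, and Section 4 refines it for $D_{\max}$. Sections 5 and 6 contain the lower bounds and the hardness result. Actuator arrays are treated in Section 7. A dimension count is deferred to Appendix A.

## 2 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\Omega$ and $T$. Norms without subscript are $L^2$-norms. Let $(e_k)$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_1\le\lambda_2\le\dots$. Weyl's law gives

$$k^{2/d}\lesssim\lambda_k\lesssim k^{2/d}.$$

We use the norm $\|\psi\|_{H^{-1}}^2=\sum_k\langle\psi,e_k\rangle^2/\lambda_k$. The solution of the heat equation with source $v(t)\psi(x)$ and zero initial value is

$$\Sigma(v\psi)=\sum_k\langle\psi,e_k\rangle\,(L_kv)\,e_k,\qquad (L_kv)(t):=\int_0^te^{-\lambda_k(t-\tau)}v(\tau)\,\mathrm d\tau .$$

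The state in (P) is thus $Su=\zeta+Ku$, where $Ku:=\sum_j\Sigma(u_j\psi_j)$ and $\zeta$ is the uncontrolled state. We set

$$z:=y_{\rm d}-\zeta,\qquad f(u):=\tfrac12\|Ku-z\|^2 .$$

Multiplying all $\psi_j$ by $\beta$ multiplies $\Gamma_0$ by $\beta^2$. Until Section 7, we therefore assume $\|\psi_j\|_{H^{-1}}\le1$ for all $j$.

**Lemma 2.1.** *We have $\Gamma_0\le\Gamma_\alpha\le\Gamma_0+\alpha nT/8$. For $D=D_{\max}$, also $\Gamma_\alpha\ge\alpha nT/8$.*

*Proof.* The Tikhonov term equals $\alpha nT/8$ on $D$ and lies in $[0,\alpha nT/8]$ on $\overline{\operatorname{conv}}\,D$. For the last claim, note that $\frac12\in\operatorname{conv}D_{\max}$ and take $y_{\rm d}=S(\frac12)$. ∎

From now on, let $\alpha=0$. For $N\ge1$, let $\Pi_N$ be the orthogonal projection onto the step functions on $N$ equal subintervals of $(0,T)$. Set $\Pi_0:=0$ and $T/0:=\infty$.

**Lemma 2.2.** *Let $N_k\ge0$ be integers, only finitely many of them nonzero. There is a subspace $W\subset L^2(Q)$ with $\dim W\le\sum_kN_k$ such that, for all $v\in D(\sigma)$ and $\|\psi\|_{H^{-1}}\le1$,*

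$$\operatorname{dist}(\Sigma(v\psi),W)^2\le\sup_k\ \min\Big\{\frac1{\lambda_k},\frac T{N_k}\Big\}\cdot\min\Big\{\|v\|^2,\frac{\sigma T}{N_k}\Big\}.$$

*Proof.* Let $W$ consist of all sums $\sum_k(L_k\Pi_{N_k}v_k)e_k$ with $v_k\in L^2(0,T)$. Choosing $v_k=\langle\psi,e_k\rangle v$ bounds the squared distance by $\sup_k\lambda_k\|L_k(I-\Pi_{N_k})v\|^2$.

The function $p=L_k^*g$ solves $-p'+\lambda_kp=g$ with $p(T)=0$, so that

$$\|g\|^2=\|p'\|^2+\lambda_k^2\|p\|^2+\lambda_kp(0)^2 .$$

With Poincaré's inequality, this gives

$$\|L_k(I-\Pi_N)\|=\|(I-\Pi_N)L_k^*\|\le\min\{1/\lambda_k,T/N\}.$$

Since $I-\Pi_N$ is a projection, we obtain

$$\lambda_k\|L_k(I-\Pi_N)v\|^2\le\min\{1/\lambda_k,T/N\}\,\|(I-\Pi_N)v\|^2.$$

The last factor is at most $\|v\|^2$. It is also at most $\sigma T/N$, because $v$ is nonconstant on at most $\sigma$ subintervals. ∎

A suitable choice of the $N_k$ leads to the following result, proven in Appendix A.

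**Lemma 2.3.** *There are subspaces $W_0,W_1,\ldots\subset L^2(Q)$, depending on $\sigma$, with $\dim W_0\le1$ and*

$$\operatorname{dist}(\Sigma(v\psi),W_i)^2\lesssim2^{-i}\quad\text{for all }v\in D(\sigma),\ \|\psi\|_{H^{-1}}\le1,$$

*such that $\sum_{i\ge0}2^{-i}\min\{n,\dim W_i\}\lesssim\gamma(n,\sigma)$ for all $n\ge1$.*

## 3 Rounding algorithm

Each rounding step follows a direction that changes the state only little.

**Lemma 3.1.** *Let $W\subset L^2(Q)$ be a subspace and $m>6\dim W$. Let $w_1,\dots,w_m\in L^2(Q)$ and $\rho_1,\dots,\rho_m>0$ satisfy $\operatorname{dist}(w_i,W)^2\le\rho_i$. Then every subspace $X\subset\mathbb R^m$ with $\dim X\ge m/3$ contains some $\xi\ne0$ with*

$$\Big\|\sum_i\xi_iw_i\Big\|^2\le6\sum_i\rho_i\xi_i^2 .$$

*Proof.* Equip $\mathbb R^m$ with the scalar product $\sum_i\rho_i\xi_i\xi_i'$. The positive semidefinite form $\xi\mapsto\operatorname{dist}(\sum_i\xi_iw_i,W)^2$ then has trace at most $m$. The space

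$$X_0:=\Big\{\xi\in X:\sum_i\xi_iw_i\perp W\Big\}$$

has dimension greater than $m/6$. Hence the form is at most $6$ at some element of an orthonormal basis of $X_0$. On $X_0$, it equals $\|\sum_i\xi_iw_i\|^2$. ∎

We represent $u\in\operatorname{conv}D$ as $u_j=\sum_v\mu_j(v)\,v$, with finitely supported probability distributions $\mu_j$ on $D_j$. Switch $j$ is called *fractional* if the support of $\mu_j$ has more than one element. Suppose that $W$ and $\rho>0$ satisfy $\operatorname{dist}(\Sigma(v\psi_j),W)^2\le\rho$ for all $j$ and $v\in D_j$, and define

$$\Phi(\mu):=f(u)+6\rho\sum_j\sum_v\mu_j(v)\,(1-\mu_j(v)).$$

**Algorithm 1** (One rounding phase).

1. Let $F$ be the set of fractional switches. If $|F|\le6\dim W$, stop.
2. For $j\in F$, choose $v_j\ne v_j'$ in the support of $\mu_j$ and set $w_j:=\Sigma((v_j-v_j')\psi_j)$.
3. Find $\xi\in\mathbb R^F\setminus\{0\}$ with $\|\sum_j\xi_jw_j\|^2\le24\rho\sum_j\xi_j^2$.
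4. Define $\mu^t$ by adding $t\xi_j$ to $\mu_j(v_j)$ and subtracting it from $\mu_j(v_j')$, for all $j\in F$.
5. Choose an endpoint $t$ of the interval $\{t:\mu^t\ge0\}$ with the smaller value of $\Phi(\mu^t)$. Set $\mu:=\mu^t$ and go to 1.

**Lemma 3.2.** *If started with $m$ fractional switches, Algorithm 1 terminates with at most $\min\{m,6\dim W\}$ fractional switches. It increases $f$ by at most $6\rho m$.*

*Proof.* Step 3 is possible by Lemma 3.1 with $X=\mathbb R^F$ and $\rho_j=4\rho$. Step 5 removes an element from some support and adds none, so the algorithm terminates. The coefficient of $t^2$ in the quadratic polynomial $\Phi(\mu^t)$ is

$$\tfrac12\Big\|\sum_j\xi_jw_j\Big\|^2-12\rho\sum_j\xi_j^2\le0 .$$

By concavity, $\Phi$ never increases. We always have $f\le\Phi$, and initially $\Phi\le f+6\rho m$. ∎

**Theorem 3.3.** *For every $y_{\rm d}$ and $u\in\operatorname{conv}D$, repeated application of Algorithm 1 yields $\tilde u\in D$ with $f(\tilde u)-f(u)\lesssim\gamma(n,\sigma)$. In particular, $\Gamma_0(D,\psi)\lesssim\gamma(n,\sigma)$.*

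*Proof.* Run one phase with $W_i$ from Lemma 2.3 for each $i=\lceil\log n\rceil,\dots,0$, in this order. Then run a last phase with $W=\{0\}$, for which $\rho=T/\lambda_1$ is admissible by Lemma 2.2. Afterwards, no switch is fractional.

The first and the last phase each increase $f$ by $\lesssim1\le\gamma(n,\sigma)$. Any other phase $i$ starts with at most $\min\{n,6\dim W_{i+1}\}$ fractional switches and uses $\rho\lesssim2^{-i}$. By Lemmas 3.2 and 2.3, the total increase is $\lesssim\gamma(n,\sigma)$. The bound on $\Gamma_0$ follows from the continuity of $f$. ∎

## 4 Bounded number of switchings

For $D_{\max}$, a control with many fractional values can be moved in many directions. This allows us to remove the dependence on $\sigma$, completely for $d\le2$ and up to a logarithm otherwise.

A *plateau* of a step function $v$ is a maximal interval on which $v$ is constant. It is *fractional* if its value lies in $(0,1)$. Set

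$$\nu(v):=|v|_{BV(0,T)}+|c(v)|,\qquad c(v):=\begin{cases}v(0+)-v(T-),&\sigma\text{ even},\\ v(0+)+v(T-)-1,&\sigma\text{ odd}.\end{cases}$$

For binary $v$, we have $\nu(v)\equiv\sigma\pmod 2$ and $|c(v)|\le1$. Hence the convex function $\nu$ satisfies $\nu\le\sigma$ on $\operatorname{conv}D(\sigma)$. The same parity argument underlies the alternating inequalities used in [8].

Fix a finite time grid. Let $\mathcal P$ be the polytope of $[0,1]$-valued step functions on this grid with $\nu\le\sigma$. Its binary elements belong to $D(\sigma)$.

**Lemma 4.1.** *Let $v\in\mathcal P$ have $r\ge1$ fractional plateaus. The span of their characteristic functions contains a subspace of dimension at least $r/3$ whose elements $w$ satisfy $v\pm\varepsilon w\in\mathcal P$ for small $\varepsilon>0$.*

*Proof.* Neighboring plateaus have different values. Therefore $w\mapsto|v+w|_{BV}$ is affine near zero on this span. Keeping this function and $c$ constant imposes two linear equations, which proves the claim for $r\ge3$. If $\nu(v)<\sigma$, no equation is needed. So let $r\le2$ and $\nu(v)=\sigma$.

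If $r=2$ and $\nu$ is affine near $v$ along the span, one equation suffices. Local affinity can fail only if $c(v)=0$ and the two fractional plateaus are the first and the last plateau of $v$. It remains to treat this case and the case $r=1$.

For $x\in[0,1]$, define $v^x$ by assigning the value $x$ to the first fractional plateau. If $r=2$, determine the value on the other one by $c(v^x)=0$. Then $v^0$ is binary. Moreover, $v$ has a nonfractional plateau, as otherwise $\nu(v)<1$. Thus exactly two of the absolute values making up $\nu(v^x)$ depend on $x$, and each equals $x$ or $1-x$.

It follows that $\nu(v^x)$ is affine in $x$ with slope $0$ or $\pm2$. It is congruent to $\sigma$ modulo $2$ at $x=0$, and equals $\sigma$ at some $x\in(0,1)$. So the slope is zero, and $w=v^1-v^0$ spans the desired subspace. ∎

**Lemma 4.2.** *Let $a,b\ge0$, not both zero, and let $W$ satisfy*

$$\operatorname{dist}(\Sigma(\chi_E\psi_j),W)^2\le\rho(E):=a|E|+b$$

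*for all $j$ and all intervals $E$. If $u\in\mathcal P^n$ has $m$ fractional plateaus in total, there is $\tilde u\in\mathcal P^n$ with at most $\min\{m,6\dim W\}$ fractional plateaus and*

$$f(\tilde u)\le f(u)+anT+bm .$$

*Proof.* Consider the potential

$$\Phi(u):=f(u)+3\sum_j\ \sum_{E\text{ plateau of }u_j}\rho(E)\,u_j|_E\,(1-u_j|_E).$$

Initially, $\Phi\le f+anT+bm$. Suppose that there are more than $6\dim W$ fractional plateaus. Apply Lemma 3.1 to the corresponding vectors $\Sigma(\chi_E\psi_j)$, with weights $\rho(E)$ and with $X$ the product of the subspaces from Lemma 4.1.

This yields a line that meets $\mathcal P^n$ in a segment having $u$ in its relative interior. If the current partition into plateaus is kept fixed, then $\Phi$ is concave on this line. We move to an endpoint of the segment without increasing it.

The new fractional plateaus are unions of old ones, so their number does not grow. As $\rho$ is subadditive, updating the partition does not increase $\Phi$ either. Finally, the dimension of the smallest face of $\mathcal P^n$ containing $u$ decreases in each step. The process thus terminates, and the claim follows from $f\le\Phi$. ∎

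**Theorem 4.3.** *For every $\sigma\ge1$,*

$$\Gamma_0(D_{\max},\psi)\lesssim\begin{cases}\gamma(n),&d\le2,\\ \gamma(n)\min\{\sigma^{2/d},\log 2n\},&d\ge3.\end{cases}$$

*Proof.* The bound with $\sigma^{2/d}$ follows from Theorem 3.3. For the others, let $u\in\operatorname{conv}D_{\max}$ and choose the grid so that $u\in\mathcal P^n$. We apply Lemma 4.2 repeatedly, noting that $\chi_E\in D(2)$ for every interval $E$.

First use Lemma 2.2 with $N_k=n$ for $k\le n^{d/2}$ and $N_k=0$ otherwise. We may take $a\lesssim1/n$ and $b=0$. At a cost $\lesssim1$, this leaves at most $6n^{1+d/2}$ fractional plateaus.

If $d\ge3$, we insert one phase for each $i=\lceil\frac d2\log n\rceil,\dots,0$, with

$$N_k=\lceil2^i(n/k)^{2/d}\rceil\ \text{ for }k\le n,\qquad N_k=0\ \text{ for }k>n .$$

Here $\dim W\lesssim2^in$, and Lemma 2.2 allows $a\lesssim n^{-2/d}$ and $b\lesssim2^{-i}n^{-2/d}$. Phase $i$ starts with $\lesssim2^in$ fractional plateaus and hence costs $\lesssim n^{1-2/d}$. Together, these phases cost $\lesssim\gamma(n)\log 2n$ and leave $\lesssim n$ fractional plateaus.

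Suppose that $m\ge1$ fractional plateaus remain. We now run the phases from the proof of Theorem 3.3 with $(n,\sigma)$ replaced by $(m,2)$, using Lemma 4.2 with $a=0$ instead of Lemma 3.2. The result is binary and thus lies in $D_{\max}$. The additional cost is $\lesssim\gamma(m,2)$. This is $\lesssim\gamma(n)$, since $m\le6n^2$ for $d\le2$ and $m\lesssim n$ for $d\ge3$. ∎

## 5 Lower bounds

We construct switches whose rounding errors cannot cancel. Let $q$ be a power of two and $l\ge0$. Divide $(T/2,T)$ into $4^l$ equal blocks, each block into $q$ equal subblocks, and each subblock into four equal cells.

Choose a block and a row $(h_1,\dots,h_q)$ of a fixed Hadamard matrix of order $q$. The associated *profile of level $l$* is the function $w$ that equals $h_i$ on the first cell and $-h_i$ on the third cell of the $i$th subblock, and vanishes elsewhere.

There are $q4^l$ profiles of level $l$, each with $\|w\|^2=T4^{-l-1}$. Their positive and negative parts $w^\pm$ belong to $D(2q)$. Profiles of the same level are orthogonal by construction. Profiles of different levels are orthogonal because the finer one has mean zero on each of its subblocks, where the coarser one is constant.

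A pair $(k,w)$, with $w$ of level $l$, is called *admissible* if $q4^l\le k^{2/d}$. Its *weight* is $\omega(k,w):=4^{-l}k^{-2/d}$.

**Lemma 5.1.** *For any finite family of real coefficients indexed by admissible pairs,*

$$\Big\|\sum_{(k,w)}t_{k,w}\,\Sigma\big(w\sqrt{\lambda_k}\,e_k\big)\Big\|^2\gtrsim\sum_{(k,w)}\omega(k,w)\,t_{k,w}^2 .$$

*Proof.* The left-hand side equals $\sum_k\lambda_k\|L_kv_k\|^2$ with $v_k:=\sum_wt_{k,w}w$. The function $v_k$ is constant on the cells of the finest level admissible for $k$. Their length $h$ satisfies $h\ge T/(8k^{2/d})$, so that $\lambda_kh\gtrsim1$.

On each such cell, $L_kv_k$ is the sum of $v_k/\lambda_k$ and a multiple of $e^{-\lambda_kt}$. A direct computation shows

$$\min_{B\in\mathbb R}\int_0^h(1+Be^{-\lambda_kt})^2\,\mathrm dt=h\Big(1-\frac{\tanh(\lambda_kh/2)}{\lambda_kh/2}\Big)\gtrsim h .$$

Hence $\lambda_k\|L_kv_k\|^2\gtrsim\|v_k\|^2/\lambda_k$. The orthogonality of the profiles completes the proof. ∎

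**Lemma 5.2.** *Let $q$ be the largest power of two not exceeding $\max\{1,s/4\}$. There is a set of at most $n$ admissible pairs with total weight $\gtrsim\gamma(n,\sigma)$.*

*Proof.* We have $s/8\le q\le s$, and either $q=1$ or $n\ge(4q)^{1+d/2}$. For given $k$ and an admissible level $l$, there are $q4^l$ pairs, with total weight $qk^{-2/d}$.

For $d\ne2$, take $l=0$ and $k_0\le k<2k_0$, where $k_0=\lceil\sqrt q\,\rceil$ if $d=1$ and $k_0=\lfloor n/q\rfloor$ if $d\ge3$. These $qk_0\le n$ pairs are admissible. Their total weight is $\gtrsim qk_0^{1-2/d}\gtrsim\gamma(n,\sigma)$.

For $d=2$, take all admissible pairs with $k\le k_1:=\lfloor\sqrt n\rfloor$. If $k_1=1$, there is one pair. Otherwise, there are at most $\sum_{k\le k_1}4k/3\le k_1^2\le n$. Since $k_1\ge2q-1$, summation over dyadic ranges of $k$ shows that their total weight is

$$\gtrsim q\sum_{k=q}^{k_1}\frac{\log(2k/q)}k\gtrsim q\log^2(2k_1/q)\gtrsim\gamma(n,\sigma).\qquad∎$$

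**Theorem 5.3.** *For all $n\ge1$ and $\sigma\ge2$, there are $D$ and $\psi$ with $\Gamma_0(D,\psi)\gtrsim\gamma(n,\sigma)$.*

*Proof.* For each pair $(k,w)$ from Lemma 5.2, introduce a switch with

$$\psi_j=\sqrt{\lambda_k}\,e_k,\qquad D_j=\{w^+,w^-\}\subset D(2q)\subset D(\sigma).$$

The remaining switches get $\psi_j=0$ and $D_j=\{0\}$. Let $\bar u_j$ be the midpoint of $\operatorname{conv}D_j$ and set $y_{\rm d}=S\bar u$. Then (PC) has value zero. For $u\in D$, we have $u_j-\bar u_j=\pm w/2$ for every switch belonging to a pair. Lemma 5.1 thus yields $f(u)\gtrsim\gamma(n,\sigma)$. ∎

To transfer this bound to $D_{\max}$, we use the desired state to single out two patterns per switch. Let $\sigma\ge2$ and $q=1$. Fix a binary function $v^\circ$ with exactly $\sigma-2$ switchings that vanishes on $(T/4,T)$. Given profiles $w_1,\dots,w_n$, set

$$v_j^\pm:=v^\circ+w_j^\pm,\qquad\hat D:=\prod_j\{v_j^+,v_j^-\}\subset D_{\max}.$$

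**Lemma 5.4.** *Let $\hat f$ be the objective for data $\hat\psi_j,\hat z$ involving only $e_1,\dots,e_{k_*}$, with $\|\hat\psi_j\|_{H^{-1}}\le\frac12$. For every $\varepsilon>0$, there are data $\psi_j,z$ with $\|\psi_j\|_{H^{-1}}\le1$ and a constant $c_0$ such that*

$$f\le\hat f+c_0+\varepsilon\ \text{ on }\operatorname{conv}\hat D,\qquad\min_{D_{\max}}f\ge\min_{\hat D}\hat f+c_0-\varepsilon .$$

*Proof.* The function $v_j^*:=v^\circ+w_j^++w_j^-$ has $\sigma+2$ switchings and $\sigma+3$ plateaus. On each plateau $E$, let $g_j$ be a multiple of $\operatorname{dist}(\cdot,\partial E)$, positive where $v_j^*=0$ and negative where $v_j^*=1$. Normalize $\int_E|g_j|$ to $1$ on the supports of $w_j^\pm$, and to $2$ on the other plateaus. The affine function

$$\ell_j(v):=\int_0^Tg_j\,(v-v_j^*)\,\mathrm dt-1$$

vanishes at $v_j^\pm$. For binary $v$, it equals $\int|g_j||v-v_j^*|-1$. We claim that every $v\in D(\sigma)$ satisfies

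$$\ell_j(v)\ge\vartheta\delta^2,\qquad\delta:=\min_\pm\|v-v_j^\pm\|_{L^1},\quad\vartheta:=\frac1{2(\sigma+3)T^2}.\tag{5.1}$$

Having at most $\sigma$ switchings, $v$ differs from $v_j^*$ on an entire plateau. If this plateau has weight $2$, then $\ell_j(v)\ge1\ge\vartheta\delta^2$. Otherwise, $\ell_j(v)=\int|g_j||v-v_j^\pm|$ for one of the two signs. As $|g_j|\ge4\operatorname{dist}(\cdot,\partial E)/T^2$ on each plateau $E$, we have $|g_j|\ge2\vartheta\delta$ outside a set of measure at most $\delta/2$. This proves (5.1).

For $\eta,M>0$, define

$$\psi_j:=\hat\psi_j+\eta\,e_{k_*+j},\qquad z:=\hat z-\frac M\eta\sum_j(\lambda_{k_*+j}\,g_j-g_j')\,e_{k_*+j}.$$

Since $g_j(T)=0$, we have $L_k^*(\lambda_kg_j-g_j')=g_j$. Expanding the square therefore gives

$$f(u)=\hat f(u)+\frac{\eta^2}2\sum_j\|L_{k_*+j}u_j\|^2+M\sum_j\ell_j(u_j)+c_0$$

with a constant $c_0$. Any $\eta$ with $\eta^2\le\min\{\lambda_1/2,\ \varepsilon\lambda_1^2/(nT)\}$ ensures the bound on $\psi_j$ and the first inequality.

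On binary controls, $|\hat f(u)-\hat f(u')|\le B\sum_j\|u_j-u_j'\|_{L^1}^{1/2}$ with $0<B\lesssim n+\|\hat z\|$. If $M\ge B^4n^3/(\vartheta\varepsilon^3)$, then

$$M\vartheta\delta^2-B\delta^{1/2}\ge-\varepsilon/n\quad\text{for all }\delta\ge0.$$

The second inequality now follows from (5.1) by comparing each $u_j$ with the nearer of $v_j^\pm$. ∎

**Theorem 5.5.** *For all $n\ge1$ and $\sigma\ge2$, there is $\psi$ with $\Gamma_0(D_{\max},\psi)\gtrsim\gamma(n)$.*

*Proof.* Lemma 5.2 for $\sigma=1$ provides pairs with $q=1$ and total weight $\gtrsim\gamma(n)$. Assign to each pair $(k,w)$ a switch with $w_j=w$ and $\hat\psi_j=\frac12\sqrt{\lambda_k}\,e_k$. The remaining switches get an arbitrary profile and $\hat\psi_j=0$.

Choose $\hat z$ so that $\hat f$ vanishes at the center of $\operatorname{conv}\hat D$. Then $\min_{\hat D}\hat f\gtrsim\gamma(n)$ by Lemma 5.1. Lemma 5.4 yields an instance over $D_{\max}$ with gap at least $\min_{\hat D}\hat f-2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

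*Remark 5.6.* The convergence theorem in [8] requires $\alpha>0$, and the experiments there show that larger $\alpha$ gives weaker bounds. By Lemma 2.1, the worst-case gap for $D_{\max}$ and fixed $\sigma\ge2$ has the exact order $\gamma(n)+\alpha n$. The optimal order is thus retained precisely when $\alpha=O(\gamma(n)/n)$.

## 6 Complexity of stronger dual bounds

We next show that tractable relaxations cannot do substantially better than (PC) in the worst case. Let $\Omega=(0,\pi)^d$, so that the $e_k$ are normalized products of sines and the $\lambda_k$ are integers. Let $T=1$ and $y_0=0$. An instance specifies each $\psi_j$ as a finite rational combination of the $e_k$. It specifies $y_{\rm d}$ as a finite combination whose coefficients are piecewise affine functions of time with rational data.

**Theorem 6.1.** *Fix $d\ge2$ and $\sigma\ge2$. There is $c>0$ such that it is NP-hard to compute the optimal value of (P), with $D=D_{\max}$ and $\|\psi_j\|_{H^{-1}}\le1$, up to an additive error of $c\,\gamma(n)$.*

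*Proof.* Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. By [13, Prop. 2.1.2], there is $\varepsilon_0>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$-fraction of the clauses.

Given a formula with $r$ clauses, introduce two binary slack variables per clause, and require that these and the three literals sum to $3$. This gives an integer system $Ax=b$ with $r$ rows and at most $3r$ columns. Each column has at most five nonzero entries, all equal to $\pm1$. In the first case, the system has a binary solution. In the second, $|Ax-b|^2\ge\varepsilon_0r$ for all binary $x$.

We use copies of this system, indexed by an integer $\kappa$ and a profile $w$ with $q=1$:

- For $d\ge3$, there is one copy, with $\kappa=1$ and $w$ of level zero.
- For $d=2$, there is one copy for each $\kappa\in\{1,\dots,r\}$ and each profile of a level $l$ with $4^l\le r$.

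Row $i$ of the copy $(\kappa,w)$ is assigned the pair $(\kappa r+i,w)$. All these pairs are admissible and distinct. With $\beta_k:=\lceil\sqrt{\lambda_k}\,\rceil/10$, column $i'$ of this copy becomes a switch with profile $w$ and form function

$$\hat\psi=\sum_{i=1}^rA_{ii'}\,\beta_{\kappa r+i}\,e_{\kappa r+i},\qquad\|\hat\psi\|_{H^{-1}}^2\le\tfrac15 .$$

We have $n\le3r$ for $d\ge3$ and $n\le4r^3$ for $d=2$.

The elements of $\hat D$ have the form $u_j=v_j^-+x_jw_j$ with binary $x_j$. Let $x^{\kappa,w}$ collect the variables of one copy, and set

$$\hat z:=\sum_j\Sigma(v_j^-\hat\psi_j)+\sum_{(\kappa,w)}\sum_ib_i\,\beta_{\kappa r+i}\,\Sigma(w\,e_{\kappa r+i}).$$

On $\hat D$, we then have

$$\hat f(u)=\tfrac12\Big\|\sum_{(\kappa,w)}\sum_i(Ax^{\kappa,w}-b)_i\,\beta_{\kappa r+i}\,\Sigma(w\,e_{\kappa r+i})\Big\|^2 .$$

In the first case, $\min_{\hat D}\hat f=0$. In the second, Lemma 5.1 bounds this minimum from below by a positive multiple of

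$$r^{1-2/d}\quad(d\ge3),\qquad\qquad\sum_{\kappa=1}^r\ \sum_{l:\,4^l\le r}\frac1{\kappa+1}\quad(d=2).$$

Hence it is at least $c_1\gamma(n)$ for a constant $c_1>0$.

Fix a rational $\varepsilon\in(0,c_1/8]$ and choose $v^\circ$ with rational switching points. The coefficients of $\hat z$ are explicit piecewise exponential functions, whose values and Lipschitz constants are polynomially bounded in $r$. In polynomial time, we can thus replace them by rational piecewise affine functions while changing $\hat f$ by at most $\varepsilon$ on $\hat D$.

Now apply Lemma 5.4 with rational $\eta$ and $M$. The resulting instance and the rational number $c_0$ are computable in polynomial time. The optimal value is at most $c_0+2\varepsilon$ in the first case, and at least $c_0+c_1\gamma(n)-2\varepsilon$ in the second. Since $\gamma(n)\ge1$, the choice $c=c_1/5$ separates the two cases. ∎

## 7 Actuator arrays

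Finally, let $\Omega=(0,1)^d$ be divided into $n=N^d$ equal cubes $\Omega_j$, and let $\psi_j=\chi_{\Omega_j}$. The total available heating power is then independent of $n$.

**Corollary 7.1.** *For fixed $\sigma$ and arbitrary sets $D_j$,*

$$\Gamma_0=O(n^{-2})\ \ (d=1),\qquad\Gamma_0=O(n^{-2}\log^3 2n)\ \ (d=2),\qquad\Gamma_0=O(n^{-4/d})\ \ (d\ge3).$$

*Proof.* Hölder's inequality gives $|\langle\psi_j,\varphi\rangle|\le n^{-1+1/p}\|\varphi\|_{L^p}$. We use the Sobolev embedding with $p=\infty$ for $d=1$ and $p=2d/(d-2)$ for $d\ge3$. For $d=2$, we use $\|\varphi\|_{L^p}\lesssim\sqrt p\,\|\nabla\varphi\|$ with $p=2\log 2n$.

Up to constants, this bounds $\|\psi_j\|_{H^{-1}}^2$ by $n^{-2}$ for $d=1$, by $n^{-2}\log 2n$ for $d=2$, and by $n^{-1-2/d}$ for $d\ge3$. The claim follows from Theorem 3.3 by scaling. ∎

So (PC) becomes exact as the array is refined, although no actuator switches more than $\sigma$ times. The next result shows that this rate is sharp for $d\ge3$, and that the convex hull is needed in every dimension.

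**Proposition 7.2.**

(i) *For $D=D_{\max}$ and $y_{\rm d}=S(\frac12)$, the gap is $\gtrsim\sigma^{-2}n^{-4/d}$.*

(ii) *Let all $D_j$ equal a fixed set $D_1$, and let $B\subset L^2(0,T)$ contain some $v\notin\overline{\operatorname{conv}}\,D_1$. For $y_{\rm d}=S(v,\dots,v)$, we have $\min_{B^n}f=0$, while the optimal value of (P) is bounded away from zero uniformly in $n$.*

*In both cases, $y_{\rm d}$ does not depend on $n$.*

*Proof.* The last claim follows from $\sum_j\psi_j=1$. Write $y_{\rm d}=S\bar u$, so that the respective relaxation has value zero. Let $p$ be a finite sum of products of Lipschitz functions of time and functions in $C_c^\infty(\Omega)$, with $p(T)=0$. Testing the state equation with $p$ gives

$$\sum_j\int_0^T(u_j-\bar u_j)\int_{\Omega_j}p\,\mathrm dx\,\mathrm dt\le\sqrt{2f(u)}\ \|\partial_tp+\Delta p\| .\tag{7.1}$$

Fix a nonnegative $\varphi\in C_c^\infty(\Omega)$ with integral one.

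For (i), let $u\in D_{\max}$, and let $Z_j$ consist of $0$, $T$ and the switching points of $u_j$. With $x_j$ the lower corner of $\Omega_j$, take

$$p(t,x)=\sum_j(2u_j(t)-1)\operatorname{dist}(t,Z_j)\,\varphi(N(x-x_j)).$$

The left-hand side of (7.1) is at least $T^2/(8(\sigma+1))$, and $\|\partial_tp+\Delta p\|\lesssim N^2=n^{2/d}$.

For (ii), separation and density yield $g\in C_c^\infty(0,T)$ with $\int g\,(v'-v)\,\mathrm dt\ge1$ for all $v'\in D_1$. For $p=g\varphi$, which does not depend on $n$, the left-hand side of (7.1) is at least one for all $u\in D$. ∎

Part (ii) applies in particular to the naive relaxation $B=\{v:0\le v\le1,\ |v|_{BV}\le\sigma\}$ of $D(\sigma)$. Indeed, a step function that takes the values $0,\frac12,0$ and then switches $\sigma-1$ times between $0$ and $1$ belongs to $B$. It has $\nu=\sigma+1$, whereas $\nu\le\sigma$ for all step functions in $\overline{\operatorname{conv}}\,D(\sigma)$. The latter holds because $\nu$ is the variation of $v$ after gluing the two ends of $(0,T)$, with $v$ replaced by $1-v$ across the seam for odd $\sigma$, and is therefore lower semicontinuous.

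Two logarithmic factors remain undetermined. We do not know whether the $\sigma$-uniform bound in Theorem 4.3 needs the factor $\log 2n$ for $d\ge3$. For planar arrays, our upper and lower bounds differ by the factor $\log^3 2n$.

## A Proof of Lemma 2.3

Let $R=2^i$, and let $W_i$ be the space from Lemma 2.2 for

$$N_k=\big\lceil\min\{R,\ \sqrt{\sigma R},\ \sigma Rk^{-2/d}\}\big\rceil\ \text{ if }k\le R^{d/2},\qquad N_k=0\ \text{ otherwise}.$$

The $k$th term in Lemma 2.2 is bounded by each of

$$\frac{T}{\lambda_k},\qquad\frac{T^2}{N_k},\qquad\frac{\sigma T^2}{N_k^2},\qquad\frac{\sigma T}{\lambda_kN_k}.$$

If $k>R^{d/2}$, the first is $\lesssim1/R$. Otherwise, one of the other three is, according to which entry attains the minimum defining $N_k$. This proves the distance estimate.

That minimum is at least one, so rounding up at most doubles it. We obtain $\dim W_0\le1$ and $\dim W_i\le2R^{1+d/2}$. For $R\ge\sigma$, splitting the sum at $k=(\sigma R)^{d/4}$ also gives

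$$\dim W_i\lesssim(\sigma R)^{\frac12+\frac d4}+\sigma R\!\!\sum_{(\sigma R)^{d/4}<k\le R^{d/2}}\!\!k^{-2/d}\lesssim\begin{cases}(\sigma R)^{3/4},&d=1,\\ \sigma R\log(2R/\sigma),&d=2,\\ \sigma R^{d/2},&d\ge3.\end{cases}\tag{A.1}$$

Set $R_*:=(n/s)^{2/d}\ge s$. We split the sum $\sum_iR^{-1}\min\{n,\dim W_i\}$ into three parts.

The terms with $R\le s$ contribute $\lesssim s^{d/2}$. Those with $R>R_*$ contribute $\lesssim n/R_*=s^{2/d}n^{1-2/d}$. Since $n\ge s^{1+d/2}$, both expressions are at most $\gamma(n,\sigma)$.

Terms with $s<R\le R_*$ occur only if $s=\sigma$. By (A.1), their sum is at most a constant times $s^{1/2}$ for $d=1$, $s\log^2(2R_*/s)$ for $d=2$, and $sR_*^{d/2-1}$ for $d\ge3$. Each of these equals $\gamma(n,\sigma)$. ∎
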